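# Stability and capacity of rhythm multiplexing by nearly balanced spike timing dependent plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron that pools a rhythmic population with uniform weights loses the rhythm through destructive interference. Simulations by Sherf and Shamir suggested that spike-timing-dependent plasticity (STDP) can restore two rhythms at once, with weights that never stop moving. Their analysis concerned the linear stability of the homogeneous state. Here we analyze the multiplexed state itself, in the mean field limit of slow learning and large populations, for any number $M$ of independent rhythms and a class of increasing non-linear neurons. Let $\epsilon=\max(\mu,|\alpha-1|)$, where $\mu$ is the exponent of the weight dependence and $\alpha$ is the ratio of depression to potentiation. Fix a compact frequency band in which the rule amplifies rhythms with a non-zero phase shift. We prove that if $M\epsilon$ is below a constant, the dynamics has an exponentially attracting $M$-dimensional torus. On it every rhythm is transmitted at constant amplitude, while every weight sweeps most of its range. Given a positive lower bound on the initial rhythmic components, and $M\epsilon$ small enough, the torus is reached from weights near $1/2$. It is reached from arbitrary weights if the phase shifts are at most $\arctan(3/5)$. Conversely, along every trajectory the total transmitted amplitude is eventually $O(1/\epsilon)$ as $\epsilon\to0$. The number of rhythms that can be multiplexed at an amplitude comparable to the maximum is therefore of order $1/\epsilon$.

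**Key words:** STDP; multiplexing; rotating waves; synaptic drift; capacity.

## I. INTRODUCTION

Different frequency bands can carry different signals through the same neuron. This requires structured synaptic weights, because inputs with different preferred phases otherwise cancel. Luz and Shamir [1] found that STDP can create such structure for a single rhythm, in the form of a weight profile that drifts around the ring of preferred phases.

STDP also makes groups of inputs compete [2, 3], and convergence to a single winner has been proved for a related Hebbian rule [4]. Sherf and Shamir [5] asked whether two rhythms can nevertheless coexist. They proposed a local criterion: the homogeneous state should be unstable in the rhythmic directions and stable in the winner-take-all direction. Their simulations showed two drifting profiles, and they predicted convergence to a torus. They pointed out that their analysis was local and relied on a linear neuron.

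Later studies examined the drift of a single population [6, 7]. The closest to the present work is [7], which describes the moving profile by two saturated arcs joined by two fronts, and derives an approximate velocity from a parabolic ansatz for the fronts. To our knowledge, stability of a drifting profile has not been proved even for one rhythm, and no bound on the number of rhythms is known. A capacity estimate for the different problem of learning repeated spike patterns appears in [8].

We prove the predicted convergence for nearly balanced, nearly additive rules, and determine the order of the number of rhythms that such rules can multiplex. Sections II A to II D define the model. Section II E states the theorems and their assumptions. Section II F treats the balanced additive rule, Section II G passes to the full dynamics, and Section II H bounds the capacity. Section III discusses the results and their limits.

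## II. RESULTS

### A. The pre-synaptic populations

We use the feed-forward architecture of [5], with $M$ populations in place of two. Preferred phases $\phi$ are uniformly distributed on the ring. A neuron of population $\eta$ fires at rate
$$D_\eta\big(1+\gamma\cos[\nu_\eta t+\varphi_\eta-\phi]\big),\qquad 0<\gamma\le1 .$$
The intensities $D_\eta$ are identically distributed in an interval $[D_-,D_+]\subset(0,\infty)$. The offsets $\varphi_\eta$ are uniform on the circle. All these variables are independent, and $\langle\cdot\rangle$ denotes the average over them.

### B. Post-synaptic neuron model

Let $w_\eta(\phi)\in[0,1]$ be the weights, and define
$$\bar w_\eta=\int w_\eta\frac{d\phi}{2\pi},\qquad z_\eta=\tilde w_\eta e^{i\psi_\eta}=\int w_\eta e^{i\phi}\frac{d\phi}{2\pi}.$$
For large populations the total input is
$$h=\sum_{\eta=1}^M D_\eta\big(\bar w_\eta+\gamma\tilde w_\eta\cos\Theta_\eta\big),\qquad \Theta_\eta=\nu_\eta t+\varphi_\eta-\psi_\eta. \tag{1}$$
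Thus $\tilde w_\eta\in[0,1/\pi]$ is the amplitude with which rhythm $\eta$ is transmitted.

The neuron fires at rate $g(h(t-d))$, where $d$ is a delay. We assume that $g\in C^2[0,\infty)$ and
$$g(0)\ge0,\qquad 0<g_0\le g'\le g_1,\qquad (1+h)|g''(h)|\le g_2. \tag{2}$$
The linear neuron of [5] is $g(h)=h$. For fixed $M$ the input is bounded, so any non-negative $C^2$ function with $g'>0$ is covered. Condition (2) makes the estimates uniform in $M$.

### C. Temporal correlations & order parameters

The input is even in $\Theta_\eta$. After one integration by parts in this variable, the pre-post correlation at lag $\Delta$ is
$$\Gamma_\eta(\phi,\Delta)=A_\eta+G_\eta\tilde w_\eta\cos[\phi-\psi_\eta+\nu_\eta(\Delta-d)]\ \ge0,$$
$$A_\eta=\langle D_\eta g(h)\rangle,\qquad G_\eta=\gamma^2\langle D_\eta^2g'(h)\sin^2\Theta_\eta\rangle .$$
Both coefficients depend on all the means and amplitudes, but on none of the phases. With $S=\sum_\eta\bar w_\eta$,
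$$A_0S\le A_\eta\le CM,\qquad G_0\le G_\eta\le G_1, \tag{3}$$
where $A_0=g_0D_-^2$, $G_0=\gamma^2g_0D_-^2/2$ and $G_1=\gamma^2g_1D_+^2/2$.

### D. The STDP rule

As in [3, 5], a spike pair with lag $\Delta$ changes a weight by $\lambda[f_+(w)K_+(\Delta)-f_-(w)K_-(\Delta)]$, where
$$f_+(w)=(1-w)^\mu,\qquad f_-(w)=\alpha w^\mu,\qquad 0<\mu\le1,\quad\alpha>0 .$$
The kernels $K_\pm$ are arbitrary bounded probability densities. Put
$$k^\pm(\nu)=\int K_\pm(\Delta)e^{-i\nu(\Delta-d)}d\Delta,\qquad k=k^+-k^-=|k|e^{i\chi}.$$
We call a frequency *admissible* if $k\ne0$ and $0<|\chi|<\pi/2$. At such a frequency the rule amplifies the rhythm and shifts its phase.

For the exponential kernels of [5], with $\tau_+=20$ ms, $\tau_-=50$ ms and $d=10$ ms, one finds $|\chi|\approx30.7^\circ$ at 11 Hz and $22.8^\circ$ at 14 Hz. Both values satisfy $|\tan\chi|<3/5$.

We define the *imbalance* and the *load* by
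$$\epsilon=\max(\mu,|\alpha-1|),\qquad \beta=M\epsilon .$$

### E. STDP dynamics in the limit of slow learning

With time measured in units of $1/\lambda$, the mean field equations are
$$\dot w_\eta=f_+(w_\eta)I^+_\eta-f_-(w_\eta)I^-_\eta,\qquad I^\pm_\eta=A_\eta+G_\eta\operatorname{Re}\big(k_\eta^\pm z_\eta e^{-i\phi}\big)\ge0 . \tag{4}$$
For $M=2$ and a linear neuron, this is the large population limit of the model in [5]. For prescribed $I^\pm\ge0$, the right side is continuous and non-increasing in $w$, and it points into $[0,1]$. Picard iteration on the order parameters therefore gives a unique global solution for any measurable initial weights.

Fix the kernels, $d$, $\gamma$, $g$, the law of the intensities, and a compact set $B$ of admissible frequencies. Positive constants $c,C$ may depend on these data, but **never on $M$, $\mu$ or $\alpha$**. We write $\|\cdot\|$ for the norm of $L^2(d\phi/2\pi)$. States with non-zero amplitudes are compared after aligning their phases:
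$$\operatorname{dist}(w,\check w)=\max_\eta\|w_\eta(\cdot+\psi_\eta)-\check w_\eta(\cdot+\check\psi_\eta)\| .$$

**The limiting profile.** For $0<\chi<\pi/2$, define $\ell$ by
$$\int_0^\ell\sin y\,\sin(y-\chi)\,dy=0,\quad\text{that is,}\quad \tan\chi=\frac{\ell-\sin\ell\cos\ell}{\sin^2\ell}. \tag{5}$$
As a function of its upper limit, the integral decreases on $(0,\chi)$ and increases on $(\chi,\pi)$. At $2\chi$ it equals $2\cos\chi\int_0^\chi\sin^2y\,dy>0$. Hence the root in $(0,\pi]$ is unique, and $\chi<\ell<2\chi$.

With $y=\chi+\pi/2-\phi$, set
$$W^0(\phi)=\min\Big\{1,\frac{1-\cos y}{1-\cos\ell}\Big\}\quad(0\le y\le\pi),\qquad W^0(\phi+\pi)=1-W^0(\phi).$$
For $\chi<0$, use the reflection of the profile for $|\chi|$. We will see that the amplitude and drift velocity of this profile are
$$\tilde w^0=\frac{1+\cos\ell}{2\pi\cos\chi}\ \ge\frac14,\qquad v^0=\operatorname{sgn}(\chi)\,\frac{G|k|\sin^2\ell}{2\pi\cos\chi}. \tag{6}$$

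**Theorem 1 (multiplexing).** *There are $\beta_0,\delta,\delta_0>0$ such that the following holds for all $M\ge1$, all $\nu_1,\dots,\nu_M\in B$, and all rules with $\beta\le\beta_0$.*

*(a) Existence. There are Lipschitz profiles $W_\eta$ and velocities $v_\eta\neq0$ such that*
$$w_\eta(\phi,t)=W_\eta(\phi-v_\eta t-\theta_\eta) \tag{7}$$
*solves (4) for every choice of phases $\theta_1,\dots,\theta_M$. With $G_\eta$ evaluated on this solution,*
$$\|W_\eta-W^0_\eta\|+|v_\eta-v^0_\eta|\le C\beta\log(1/\beta).$$
*Every amplitude is at least $1/5$, and every weight periodically falls below $1/10$ and rises above $9/10$.*

*(b) Stability. If $\operatorname{dist}(w(0),W^0)\le\delta$, then for some phases $\theta_\eta$,*
$$\max_\eta\sup_\phi|w_\eta(\phi,t)-W_\eta(\phi-v_\eta t-\theta_\eta)|\le Ce^{-ct}.$$

*(c) Emergence. For every $b>0$ there is $\beta_1(b)>0$ with the following property. Suppose that $\beta\le\beta_1(b)$, and that each population has $\tilde w_\eta(0)\ge b$ and satisfies at least one of these conditions:*

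- *(i) $\sup_\phi|w_\eta(\phi,0)-1/2|\le\delta_0$;*
- *(ii) $|\tan\chi_\eta|\le3/5$, with no further condition on its initial weights.*

*Then the conclusion of (b) holds, with $C$ depending also on $b$.*

The converse requires neither a small parameter nor admissible frequencies.

**Theorem 2 (capacity).** *For all $M$, all frequencies, all $\mu\in(0,1]$ and all $\alpha>0$, every solution of (4) satisfies*
$$\limsup_{t\to\infty}\sum_{\eta=1}^M\tilde w_\eta(t)\le\frac{(1+\alpha)G_1}{A_0\,\epsilon}.$$

Let $B$ be an interval. Let $M_{\max}$ be the largest $M$ for which some frequencies in $B$ and some solution give $\liminf_t\tilde w_\eta\ge1/5$ for every $\eta$. For $\epsilon\le\beta_0$, the two theorems give
$$\frac{c}{\max(\mu,|\alpha-1|)}\le M_{\max}\le\frac{C}{\max(\mu,|\alpha-1|)}. \tag{8}$$

Reflecting one ring conjugates its coefficients $k^\pm$ and changes nothing else. In proving Theorem 1 we may therefore assume that every $\chi_\eta$ is positive.

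### F. The balanced additive rule

At $\mu=0$ and $\alpha=1$ the coefficient $A$ cancels. A single population then obeys
$$\dot w=G(t)\operatorname{Re}(kze^{-i\phi}), \tag{9}$$
except that a weight at a bound stays there while its drive points outward. We call such a weight *saturated*, and denote the set of the other, *free*, synapses by $F$. Each weight is a stop operator, whose rate independence and Lipschitz continuity are classical [9]. The other populations and the neuron's non-linearity enter only through the gain $G(t)\in[G_0,G_1]$.

**Proposition 3.** *Let $w$ solve (9), with $\nu\in B$ and $\tilde w(0)\ge b>0$. Suppose that $\tan\chi\le3/5$, or that $w(\phi,0)=\frac12+2\tilde w(0)\cos(\phi-\psi(0))$. Then $\operatorname{dist}(w(t),W^0)\to0$. For fixed $b$, the convergence is uniform in the frequency, the gain and the initial weights.*

The proof occupies the rest of this section.

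**A change of clock.** Since $|\dot z|\le C|z|$, the amplitude does not vanish in finite time. Put
$$u=2w-1,\qquad r=4\tilde w,\qquad y=\psi+\chi+\frac\pi2-\phi,\qquad \dot s=\frac{G|k|r}{2}.$$
Let $\hat y\in[0,\pi)$ be $y$ modulo $\pi$. A prime denotes $d/ds$ at fixed $\phi$, and identities involving derivatives hold almost everywhere. Unmarked integrals are in $y$ over the ring.

Equation (9) becomes $u'=\mathbf 1_F\sin y$, so the gain has disappeared. From $re^{i\psi}=\pi^{-1}\int ue^{i\phi}$ we obtain
$$\int u\cos(y-\chi)=0,\qquad \int u\sin y=\pi r\cos\chi, \tag{10}$$
$$\pi r'=\int_F\sin y\,\sin(y-\chi),\qquad \pi r\psi'=\int_F\sin y\,\cos(y-\chi). \tag{11}$$

Write $U=2W^0-1$ as a function of $y$, and let $\rho=2/(1-\cos\ell)>1$. Then $U_y=\rho\sin y$ on $F_0=\{\hat y<\ell\}$, and $U_y=0$ elsewhere. Integration by parts and (5) show that $U$ satisfies (10), with $\pi r=\rho\sin^2\ell/\cos\chi$. Thus $u=U(y)$ is a solution with $\psi'=1/\rho$. This gives both formulas in (6).

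Two estimates hold for all solutions. First, the last integrand in (11) is at most $\frac14[\sin y+\cos(y-\chi)]^2$, so
$$r\psi'\le\frac{1+\sin\chi}{2}. \tag{12}$$
Second, the function $\kappa=1-u\operatorname{sgn}(\sin y)$ lies in $[0,2]$ and vanishes outside $F$. By (10), $\int\kappa\cos(\hat y-\chi)=4\sin\chi$. Hence $F^+=F\cap\{\hat y<\chi+\pi/2\}$ has measure at least $2\sin\chi$, and
$$\int_{F^+}\sin y\,\cos(y-\chi)\ge c,\qquad\int_F\sin^2y\ge c. \tag{13}$$

We now show that, under either hypothesis, $r$ reaches $1$ in bounded time and never falls below $1$ again.

**Growth from arbitrary weights.** Because $\chi<\ell<2\chi$, the function $\sin(\hat y-\chi)-\sin(\ell-\chi)$ is negative on $F_0$ and non-negative elsewhere. Its integral against $\sin\hat y$ over $F$ is therefore at least its integral over $F_0$. By (5) and (11),
$$\pi r'\ge\sin(\ell-\chi)\Big[\int_F\sin\hat y-2(1-\cos\ell)\Big].$$
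By (10), $\pi r\cos\chi\ge4-2\int_F\sin\hat y$. Combining these inequalities,
$$\pi r'\ge2\sin(\ell-\chi)\Big[\cos\ell-\frac\pi4r\cos\chi\Big]. \tag{14}$$

Differentiating (5) gives
$$\frac{d\chi}{d\ell}=\frac{2\cos\chi\sin(\ell-\chi)}{\sin\ell}=1+\frac{\sin(\ell-2\chi)}{\sin\ell}\in(0,1).$$
For $\ell<\pi/2$, the logarithmic derivative of $\cos\ell/\cos\chi$ is therefore below $\tan\chi-\tan\ell<0$. At $\ell=0.82$ we have $\tan\chi>0.6008$ and $\cos\ell/\cos\chi>0.795>\pi/4$. So if $\tan\chi\le3/5$, then (14) gives $r'\ge c$ whenever $r\le1$. Consequently $r\ge\min(1,4b+cs)$.

**Growth from a cosine.** Now let $\chi\in(0,\pi/2)$ be arbitrary. Initially the solution is $R\cos(\phi-\psi)$ clipped to $[-1,1]$, with
$$R'=\cos\chi,\qquad \psi'=\frac{\sin\chi}{R},\qquad r\ge\min(R,1).$$
Indeed, the unclipped function has derivative $\sin y$, and clipping preserves its phase. While $R\le1/\sin\chi$, all clipped synapses have $|\phi-\psi|\le\pi/2-\chi$ modulo $\pi$, so they are driven outward.

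Let $s_1$ be the time at which $R=1/\sin\chi$. At that time
$$u=\min\{1,-\cos y+\cot\chi\sin y\},\qquad0\le y\le\pi.$$
Replace the past of $\psi$ by a fictitious continuous one, which is constant on $[s_1-\cot\chi,s_1]$ and has slope $1$ earlier. Let $s_2\in[s_1,\infty]$ be maximal such that $0\le\psi'\le1$ up to $s_2$.

For finite $s\in[s_1,s_2]$, let $\varrho$ be the image of Lebesgue measure on $(-\infty,s]$ under $\tau\mapsto\psi(s)-\psi(\tau)$. It dominates Lebesgue measure on $[0,\infty)$. We have $u(y+\pi)=-u(y)$ by symmetry, and on $[0,\pi]$,
$$u=\min(1,P),\qquad P(y)=-1+\int_{[0,y]}\sin(y-a)\,\varrho(da). \tag{15}$$
This formula holds at $s_1$. It persists because $P'=\sin y$ and $P(\pi)\ge1$, so each synapse reaches its bound by the time its drive changes sign.

The function
$$\Lambda(y)=\frac{P(y)+\cos y}{\sin y}=\int_{[0,y]}(\cos a-\sin a\cot y)\,[\varrho(da)-da]$$
is non-negative and non-decreasing on $(0,\pi)$. Let $a_0\in(0,\pi/2]$ be a zero of $P$. Then
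$$\frac{P(y)-\sin(y-a_0)}{\sin y}=\Lambda(y)-(1-\sin a_0)\cot y-\cos a_0$$
is non-decreasing and vanishes at $a_0$. It follows that $u\sin(y-a_0)\ge\sin^2(y-a_0)$ everywhere, and hence $r\ge1$. The profile $U$ also has the form (15), which proves the inequality in (6).

Suppose that $s_2<\infty$. Since $P\ge1$ is equivalent to $\Lambda\ge\cot(y/2)$, the free set at $s_2$ is $\{\hat y<\ell_2\}$ for some $\ell_2\in(0,\pi]$. The integral $\int_0^{\ell_2}\sin y\cos(y-\chi)\,dy$ is positive: as a function of $\ell_2$ it first increases and then decreases to $\frac\pi2\sin\chi$.

Just after $s_2$ the free set changes by a set of arbitrarily small measure, so (11) gives $\psi'>0$. By (12) and the continuity of $r$, also $\psi'<1$. This contradicts maximality. Thus $r\ge1$ for all $s\ge s_1$.

**The drift becomes monotone.** In both cases we now have $1\le r\le4/\pi$ for $s\ge s_0$, with $s_0$ bounded. By (11) and (13),
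$$(\psi\sin\chi+\cos\chi\log r)'=\frac1{\pi r}\int_F\sin^2y\ge c.$$
Call $s$ a *record* if $\psi(s)=\max_{[s_0,s]}\psi\ge\psi(s_0)+\pi$. The last inequality produces a record in bounded time.

At a record, consider a synapse with $y\in[\chi+\pi/2,\pi]$. Its coordinate $y$ last passed through $0$ at some time after $s_0$, and has since stayed between $0$ and its present value. By (12), the drive it has accumulated since then is at least
$$\frac{2(1-\cos y)}{1+\sin\chi}\ge2 .$$
It has therefore reached $u=1$. The opposite half of the ring is treated in the same way. Thus, at a record,
$$\text{all synapses with }\hat y\ge\chi+\pi/2\text{ are saturated.} \tag{16}$$

Just after a record, $F\setminus F^+$ has arbitrarily small measure, so (11) and (13) give $\psi'\ge c$. The set of records is closed and contains a right neighborhood of each of its points. Hence every later time is a record, and (16) and $\psi'\ge c$ hold from then on.

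**A Lyapunov functional.** Let $\zeta=u-U(y)$. Since $\ell<\chi+\pi/2$, (16) shows that $\zeta=0$ for $\hat y\ge\chi+\pi/2$. After one more half turn, every synapse has left a bound at $\hat y=0$, so $|\zeta|\le C\hat y^2$. Define
$$V=\int m(y)\,\zeta^2,\qquad m(y)=\frac{\cos(y-\chi)}{\sin y}=\sin\chi+\cos\chi\cot y. \tag{17}$$
The weight $m$ is positive wherever $\zeta\ne0$. The bounds on $\zeta$ show that $V\le C$ and justify differentiation under the integral. Using $\zeta'=(\mathbf 1_F-\rho\psi'\mathbf 1_{F_0})\sin y$, we find
$$V'=-\psi'\cos\chi\int\frac{\zeta^2}{\sin^2y}+2\int_F\zeta\cos(y-\chi)-2\rho\psi'\int_{F_0}\zeta\cos(y-\chi).$$

By (10), the function $\zeta\cos(y-\chi)=m\zeta\sin y$ integrates to zero over the ring. It is non-negative outside $F$, where $u$ is saturated. It is non-positive outside $F_0$, where $U$ is saturated. The last two terms are therefore both non-positive. Since $m\sin^2y\le1$,
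$$V'\le-\psi'\cos\chi\;V.$$
Thus $V\to0$ exponentially, and $\|\zeta\|\to0$ because $\zeta$ is bounded. All constants are uniform, and $\dot s\ge c\min(b,1)$. This proves Proposition 3. ∎

### G. The multiplexing torus

The passage to $\mu>0$ is singular, because $f_\pm$ do not tend to $1$ uniformly. We need two lemmas.

**Lemma 4.** *Let $w$ solve (4) with $\beta\le1/4$. Let $w_\eta^0$ solve (9) with the gain $G_\eta(t)$ generated by $w$. Then*
$$|w_\eta-w_\eta^0|(\phi,t)\le|w_\eta-w_\eta^0|(\phi,0)+Ce^{Ct}\big(\|w_\eta(0)-w_\eta^0(0)\|+\beta\log(1/\beta)\big).$$
*The same estimate, without the term in $\beta$, holds for two solutions of (9) with the same gain.*

*Proof.* Drop the index $\eta$. Put $J=I^+-I^-$ and $x=(M\mu)^2$. Then
$$\dot w=J+(1-f_-)I^--(1-f_+)I^+ .$$
Use $0\le I^\pm\le CM$ and $1-x^\mu\le\mu\log(1/x)$. With $\beta_*=C\beta\log(1/\beta)$, this gives
$$\dot w\le J+\beta_*\ \text{ if }w\ge x,\qquad \dot w\ge J-\beta_*\ \text{ if }w\le1-x. \tag{18}$$
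Let $J^0$ be the drive of $w^0$. If $w-w^0>x$, then $w>x$ and $w^0<1$, so $\dot w\le J+\beta_*$ and $\dot w^0\ge J^0$. The opposite case is symmetric. Hence
$$\frac{d}{dt}\big(|w-w^0|-x\big)_+\le|J-J^0|+\beta_*\le C\|w-w^0\|+\beta_* .$$
Gronwall's inequality finishes the proof. For two solutions of (9), take $x=\beta_*=0$. ∎

**Lemma 5.** *There are $T,L,\delta,\beta_0>0$ such that $W^0$ is $L$-Lipschitz and the following holds for $\beta\le\beta_0$. Let $w,\check w$ solve (4), starting in $\mathcal B=\{\operatorname{dist}(\cdot,W^0)\le\delta\}$.*

*(i) If $\check w(0)$ is $L$-Lipschitz in $\phi$, then so is $\check w(T)$, and*
$$\operatorname{dist}(w(T),\check w(T))\le\tfrac12\operatorname{dist}(w(0),\check w(0)).$$

*(ii) Put $\xi=w-\check w$ and $n(t)=\max_\eta\|\xi_\eta(t)\|$. For $t\le T$,*
$$n(t)\le Cn(0),\qquad|\xi_\eta(\phi,t)|\le|\xi_\eta(\phi,0)|+Cn(0).$$
*If the initial phases differ by at most $\delta$, then at $t=T$ the term $|\xi_\eta(\phi,0)|$ may be halved.*

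Lemma 5 is proved in the Appendix, using the weight (17) a second time.

**Proof of Theorem 1(a).** Equation (4) is invariant under independent rotations of the rings. Let $\Phi$ be its time-$T$ map, followed by resetting all phases to zero. By Lemma 4,
$$\operatorname{dist}(\Phi W^0,W^0)\le C\beta\log(1/\beta)\le\delta/4$$
after decreasing $\beta_0$. Lemma 5(i), with $\check w(0)=W^0$, then shows that $\Phi$ preserves $\mathcal B$.

The $L$-Lipschitz states in $\mathcal B$ with zero phases form a complete metric space on which $\Phi$ is a contraction. Its fixed point $W$ satisfies
$$\operatorname{dist}(W,W^0)\le2\operatorname{dist}(\Phi W^0,W^0).$$
By Lemma 5(i), it is the only fixed point in all of $\mathcal B$.

For small $t$, the state reached from $W$ lies in $\mathcal B$ and, after resetting its phases, is also fixed by $\Phi$. It is therefore a rotation of $W$. By the semigroup property this holds for all $t$, and the phases are additive and continuous in $t$. They are thus linear, which gives (7).

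Lemma 4 on a unit time interval gives the estimate for $v_\eta$. The remaining assertions follow for small $\beta_0$ from (6), the estimate for $W_\eta-W_\eta^0$, and the common Lipschitz bound.

**Proof of Theorem 1(b).** Lemma 5(i) gives $\operatorname{dist}(w(jT),W)\le2^{1-j}\delta$. Compare $w$ with the solution (7) that has the same phases at time $jT$. By Lemma 5(ii), $\psi_\eta(t)-v_\eta t$ varies by at most $C2^{-j}$ on $[jT,(j+1)T]$. It therefore converges to some $\theta_\eta$.

For the solution (7) with these limiting phases, $n(jT)\le C2^{-j}$. The pointwise estimates in Lemma 5(ii) then give uniform exponential convergence.

**Proof of Theorem 1(c).** First take $M=1$ and a linear neuron, for which the gain is constant. Let $\epsilon\to0$ in Lemma 5(i), with $\check w(0)=W^0$, and use Lemma 4. We obtain $T_1,\delta_1>0$ such that solutions of (9) with this gain satisfy
$$\operatorname{dist}(w(T_1),W^0)\le\tfrac12\operatorname{dist}(w(0),W^0)\quad\text{if }\operatorname{dist}(w(0),W^0)\le\delta_1. \tag{19}$$
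By the change of clock, this neighborhood is uniformly attracted to $W^0$ for every gain in $[G_0,G_1]$.

Consider a solution of (9) under condition (i). Write $u=r\cos(\phi-\psi)+u_\perp$. Initially $r\le4\delta_0$ and $|u_\perp|\le6\delta_0$. For $\delta_0<1/12$, no synapse saturates until $r=1/2$. During this stage $u_\perp$ is unchanged and $r'=\cos\chi$. After a time bounded in terms of $b$, therefore, $u$ is within $6\delta_0$ of $\frac12\cos(\phi-\psi)$.

By Proposition 3, the solution starting from that cosine comes within $\delta_1/2$ of $W^0$ after a time independent of $b$. For a sufficiently small $\delta_0$, independent of $b$, Lemma 4 puts our solution within $\delta_1$. It then converges by (19). Under condition (ii), Proposition 3 applies directly.

There is thus a time $T_b$ at which all these solutions of (9) are within $\delta/2$ of $W^0$. Apply Lemma 4 to each population of (4), using its own gain. For $\beta\le\beta_1(b)$ we get $w(T_b)\in\mathcal B$, and part (b) applies. ∎

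**Finite populations.** Consider the mean field equations of [5] for a linear neuron with $N$ evenly spaced inputs per population, and regard the weights as step functions. Discretization and the self-correlation term change $J$ by $O(1/N)$ and preserve $0\le I^\pm\le CM$. Lemma 4 therefore holds with an added error of order $1/N$. Take initial weights as in Theorem 1(c), with $\beta$ and $1/N$ small in terms of $b$. The preceding argument brings the state near $W^0$, and iteration of (19) with this error gives
$$\limsup_{t\to\infty}\operatorname{dist}(w(t),W^0)\le C\big(\beta\log(1/\beta)+1/N\big).$$

### H. The capacity of the STDP rule

Let $H=f_--f_+$. This function is increasing and vanishes at the homogeneous weight $w^*=(1+\alpha^{1/\mu})^{-1}$.

**Proof of Theorem 2.** We first show that
$$|H(w)|\ge\epsilon\,|w-w^*|. \tag{20}$$
Since $dH/dw\ge\mu$, it remains to prove the bound with $|\alpha-1|$ in place of $\epsilon$.

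Suppose $\alpha>1$. Then $w^*<1/2$ and $H$ is concave on $[0,1/2]$. On this interval every chord through $w^*$ has slope at least
$$\frac{H(1/2)}{1/2-w^*}\ge2^{1-\mu}(\alpha-1)\ge\alpha-1.$$
For $w\ge1/2$ we have $H(w)\ge(\alpha-1)w^\mu\ge(\alpha-1)(w-w^*)$. The case $\alpha<1$ follows by replacing $(w,\alpha,H)$ with $(1-w,1/\alpha,-H/\alpha)$.

Now let $Y=\sum_\eta\int|w_\eta-w^*|\,d\phi/2\pi$, and note that $\sum_\eta\tilde w_\eta\le\min(Y,S)$. Since $|k^\pm|\le1$, equations (3), (4) and (20) give
$$\dot Y\le-\epsilon A_0SY+(1+\alpha)G_1\sum_\eta\tilde w_\eta\le S\big[(1+\alpha)G_1-\epsilon A_0Y\big].$$
If $\int_0^\infty S\,dt=\infty$, this bounds $\limsup Y$ as required. Otherwise $S\to0$, because $S$ is non-negative and Lipschitz. In either case the theorem follows. ∎

**Comparison with the local criterion.** Take a linear neuron and infinite populations, and write $\langle D_\eta^2\rangle=(1+\sigma^2)\langle D_\eta\rangle^2$. At the homogeneous state, every non-rhythmic mode has the negative eigenvalue $-A\,H_w(w^*)$. This includes the winner-take-all modes. A rhythmic mode has the additional term $\frac12Gf_+(w^*)k_\eta$, so it is unstable precisely when
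$$4\mu(M+\sigma^2)<(1-w^*)\gamma^2(1+\sigma^2)\operatorname{Re}k_\eta .$$
For fixed $\alpha>1$ and frequencies in $B$, the criterion of [5] is therefore met for every $M$ once $\mu$ is small. Theorem 2, however, bounds the total amplitude independently of $M$ and $\mu$. With many rhythms, the local criterion does not guarantee transmission at any fixed amplitude.

## III. SUMMARY & DISCUSSION

Under the balanced additive rule, a population feels the other rhythms and the neuron's non-linearity only through the speed of its own clock. Competition enters through the mean activity multiplied by the imbalance, so the relevant parameter is $M\epsilon$. When this load is small, the rhythms coexist on an attracting torus. When it is large, no trajectory can keep all their amplitudes large. These are the two sides of (8).

On the torus, each synapse is remodeled with period $2\pi/|v_\eta|$, while the transmitted amplitudes stay constant. If the velocities are rationally independent, Weyl's theorem implies that the phases cover the torus uniformly, as anticipated in [5]. Equation (6) also gives a testable prediction. At small load, the profile and its amplitude are set by the single angle $\chi$, whereas the neuron's response curve affects only the speed of the drift.

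The results have limits. The constants in (8) are not sharp. We have not evaluated $\beta_0$, and so do not claim to cover the simulated values $\alpha=1.1$, $\mu=0.01$ of [5]. For $|\tan\chi|>3/5$, convergence from arbitrary weights remains open. Finite learning rates and conductance based neurons are not treated.

## IV. APPENDIX

We prove Lemma 5. The constants will be chosen in the order $T$, then $L$, then $\delta$ and $\beta_0$.

**Estimates uniform in $M$.** Fix $T$. By Lemma 4, for small $\delta$ and $\beta$, solutions starting in $\mathcal B$ satisfy $\bar w_\eta-\tilde w_\eta\ge1/10$ on $[0,T]$. Hence $h\ge D_-M/10$. By (1) and (2),
$$A_\eta\ge cM,\qquad|A_\eta-\check A_\eta|\le CMn,\qquad|G_\eta-\check G_\eta|\le Cn. \tag{21}$$
Also $I^\pm>0$, so all weights lie in $(0,1)$ for $t>0$. We now omit the index $\eta$.

The function $\Psi(w)=\int_{w^*}^wH$ satisfies $0\le\Psi\le\int_0^1|H|\le3\epsilon$. Along a solution,
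$$\frac{d}{dt}\Psi(w)\le-cMH^2+C|H|\le-\frac c2MH^2+\frac CM.$$
Thus, for every $\phi$,
$$\int_0^tM^2H(w)^2\,d\tau\le C(1+t). \tag{22}$$

The difference of two solutions obeys $\dot\xi=-q\xi+p$, where
$$q=\check I^+\frac{f_+(\check w)-f_+(w)}{w-\check w}+\check I^-\frac{f_-(w)-f_-(\check w)}{w-\check w}\ \ge0,$$
$$p=-H(w)(A-\check A)+\operatorname{Re}\big[(f_+(w)k^+-f_-(w)k^-)(Gz-\check G\check z)e^{-i\phi}\big].$$
Where $w=\check w$, the quotients are read as derivatives. With $E(\tau,t)=\exp(-\int_\tau^tq)\in[0,1]$,
$$\xi(t)=E(0,t)\xi(0)+\int_0^tE(\tau,t)\,p(\tau)\,d\tau. \tag{23}$$
By (21), (22) and the Cauchy–Schwarz inequality, the integral is bounded, for every $\phi$, by $C[(1+t)\int_0^tn^2]^{1/2}$. Gronwall's inequality for $n^2$ gives
$$n(t)\le C_t\,n(0),\qquad|\xi(\phi,t)|\le E(0,t)|\xi(\phi,0)|+C_t\,n(0). \tag{24}$$
Here $C_t$ depends on $t$, but not on $M$ or $T$.

**Saturation erases differences.** Consider a sequence of systems with $\beta,\delta\to0$, in which $M$ may vary. In each, take a pair of solutions starting in $\mathcal B$, with initial phases tending to zero, and select one population.

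By Lemma 4 and (21), we may pass to a subsequence with the following properties. The coefficients $k^\pm$ converge. Both gains converge uniformly to one constant $G$. Both solutions converge to one wave
$$\mathcal W(\phi,t)=W^0(\phi-v^0t),$$
uniformly in $t\in[0,T]$, both in $L^2$ and for almost every $\phi$. Their drives converge uniformly to $J^0=G|k|\tilde w^0\sin y$.

Fix $T_0$ so that every such wave makes at least two turns by time $T_0$, and take $T>T_0$. We claim that
$$\sup_\phi E(0,T_0)\to0. \tag{25}$$

Suppose both drives exceed a fixed positive number and both weights lie in $[1-x,1]$, where $x=(M\mu)^2$. Then $\check I^+\ge\max(\check J,\check A-C)\ge cM$. Since $\mu\le1/4$,
$$q\ge cM\mu\,x^{\mu-1}=c(M\mu)^{2\mu-1}\ge c\beta^{-1/2}. \tag{26}$$
The integral of $J^0$ over a positive half turn is $\rho>1$. By (18), both weights therefore enter $[1-x,1]$ before that half turn ends, whatever their initial values. They remain there, with drives bounded below, for a time bounded below uniformly in $\phi$. This proves (25).

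The same reasoning applies at either bound on any interval where $\mathcal W$ is saturated. For almost every $\phi$, both weights approach that bound, and (18) puts them in the layer of width $x$, where (26) holds. In contrast, $q\le CM\mu\to0$ while the weights stay in a compact subset of $(0,1)$.

If $0<\mathcal W(\phi,t)<1$, let $t_\phi$ be the last time that $\mathcal W(\phi,\cdot)$ left a bound. Otherwise put $t_\phi=t$. We have shown that, for each $t\in[T_0,T]$ and almost every $\phi$ and $\tau<t$,
$$E(\tau,t)\to\mathbf 1_{\{\tau>t_\phi\}}. \tag{27}$$

**The limiting linear equation.** Suppose now that the initial phases agree and that $n(0)>0$. By (21) and (24), a further subsequence of $(G-\check G)/n(0)$ and $(Gz-\check G\check z)/n(0)$ converges weak-$*$ in $L^\infty(0,T)$. Call the second limit $\omega(t)$.

Divide (23) by $n(0)$ and take $t\ge T_0$. The first term tends to zero in $L^2$, by (25).

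The contribution of $A-\check A$ is at most $C_T\int_0^t E\,M|H(w)|\,d\tau$. Its part before $t_\phi$ tends to zero by (22), (27) and Cauchy–Schwarz. After $t_\phi$, $MH(w)$ tends to zero pointwise and is bounded in $L^2(d\tau)$, so that part also tends to zero.

In the remaining term, $E\,(f_+k^+-f_-k^-)$ converges boundedly to $k\mathbf 1_{\{\tau>t_\phi\}}$. All these time integrals are bounded uniformly in $\phi$. Dominated convergence gives, in $L^2$,
$$\frac{\xi(t)}{n(0)}\to X(t),\qquad X(\phi,t)=\int_{t_\phi}^t\operatorname{Re}\big(k\,\omega(\tau)e^{-i\phi}\big)\,d\tau. \tag{28}$$

From here on, $z$ is the Fourier coefficient of $\mathcal W$. Let $\hat X$ be that of $X$, and put $\vartheta=\operatorname{Im}(\hat X/z)$. On $[T_0,T]$, the function $\vartheta$ is Lipschitz and is the limit of $(\psi-\check\psi)/n(0)$. Because the gains are real, $\omega-G\hat X$ is a real multiple of $z$. On the free set $F_0$ we therefore have
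$$\dot X=a_1(t)J^0+\vartheta(t)\,\partial_yJ^0$$
for some bounded real function $a_1$.

The rotation mode $Z=-\partial_\phi\mathcal W$ equals $J^0/v^0$ on $F_0$ and vanishes elsewhere. It has Fourier coefficient $iz$, and $\dot Z=\partial_yJ^0$ on $F_0$. Consequently $\zeta=X-\vartheta Z$ vanishes outside $F_0$, is $O(\hat y)$, and satisfies
$$\dot\zeta=a_2(t)\sin y\ \text{ on }F_0,\qquad\int\zeta\cos(y-\chi)=0,$$
for some bounded real function $a_2$.

Use $V=\int m\zeta^2$ from (17). The term containing $a_2$ drops out of $\dot V$ by the last constraint. This removes all influence of the other populations. Synapses leave $F_0$ at $\hat y=\ell$, where $m>0$, and this only decreases $V$. Hence
$$\dot V\le-v^0\cos\chi\int\frac{\zeta^2}{\sin^2y}\le-v^0\cos\chi\;V.$$
By (24) and (28), $|\zeta(T_0)|\le C\hat y$ with $C$ independent of $T$. Also $m\ge m(\ell)\ge c$ on $F_0$. We can thus fix $T$, once for all such sequences, so that
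$$\|X(T)-\vartheta(T)Z(T)\|\le\tfrac14. \tag{29}$$

**Completion of the proof.** Statement (25) holds along a subsequence of every sequence of the kind considered. Hence, for sufficiently small $\delta$ and $\beta_0$, we have $\sup_\phi E(0,T)\le1/2$ whenever the initial phases differ by at most $\delta$. Together with (24), this proves part (ii).

Next rotate one population of $\check w$ by a small angle $\theta$, and call the resulting solution $\check w^\theta$. For the pair $(\check w^\theta,\check w)$, the coefficients $A$ and $G$ agree, so $|p|\le C_1|\theta|$. If $\check w(0)$ is $L$-Lipschitz, then (23) gives
$$|\check w^\theta(T)-\check w(T)|\le(L/2+C_1T)|\theta|.$$
Choose $L\ge2C_1T$, large enough that all the profiles $W^0$ are $L$-Lipschitz. The Lipschitz bound is then preserved.

Finally, suppose the contraction in part (i) fails for arbitrarily small $\delta$ and $\beta_0$. Take a sequence of counterexamples, set their initial phases to zero, and select in each a population for which the inequality fails. Then $n(0)=\operatorname{dist}(w(0),\check w(0))>0$.

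Let $\theta=\psi(T)-\check\psi(T)$, so that $\theta/n(0)\to\vartheta(T)$. The initial difference between $\check w^\theta$ and $\check w$ is at most $L|\theta|=O(n(0))$. The derivation of (28) therefore applies to this pair, with $\omega=i\vartheta(T)Gz$, and gives
$$\frac{\check w^\theta(T)-\check w(T)}{n(0)}\to\vartheta(T)Z(T).$$
By (28) and (29), the ratio $\|w(T)-\check w^\theta(T)\|/n(0)$ has a limit of at most $1/4$. But its numerator is the phase-aligned distance in the selected population, so the ratio exceeds $1/2$ by assumption. This contradiction proves part (i). ∎
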